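# Self-averaging of single-trajectory spectral densities in real-valued processes with a limiting spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the power spectral density $S(\omega,T)$ of a single trajectory can become reproducible as the observation time $T$ grows. The process is real-valued and has finite fourth moments, but need not be Gaussian, stationary or ergodic. We assume that the mean of $S(\omega,T)$, divided by $T^{\beta-1}$ for some $\beta>0$, has a finite non-zero limit $\mu(\omega)$ on a set of frequencies of positive measure. We prove that the noise-to-signal ratio can tend to zero on this set only if, almost everywhere on it, $\mu(\omega)=A/\omega^2+B$ or $\mu(\omega)=A/\sin^2(a\omega)+B/\cos^2(a\omega)$. All these spectra occur. For one fixed locally integrable signal, only $A/\omega^2$ is possible. The proof uses a lower bound on the upper limit of the noise-to-signal ratio, valid at almost every frequency of the set, in terms of a tapered mean spectrum. For processes with bounded mean square this bound becomes a positive constant that depends only on $\beta$.

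**Keywords:** Single-trajectory power spectral density, non-Gaussian processes, noise-to-signal ratio, self-averaging

## 1. Introduction

A record of a process $X(t)$ over a time $T$ yields the single-trajectory power spectral density (PSD), or periodogram,

$$S(\omega,T)=\frac{|Z_T(\omega)|^2}{T},\qquad Z_T(\omega)=\int_0^T dt\,e^{i\omega t}X(t).\tag{1}$$

How well one record represents the ensemble is measured by the noise-to-signal ratio

$$\gamma(\omega,T)=\frac{\sqrt{\operatorname{var}S(\omega,T)}}{\mu(\omega,T)},\qquad \mu(\omega,T)=\overline{S(\omega,T)},\tag{2}$$

with a bar standing for the ensemble mean. The PSD is *self-averaging* if $\gamma(\omega,T)\to0$ as $T\to\infty$. A single long trajectory then suffices to measure it.

Squarcini, Marinari, Oshanin, Peliti and Rondoni [1] proved that $1\le\gamma\le\sqrt2$ for every centered Gaussian process, extending results for Brownian [2] and fractional Brownian motion [3]. Later work on Gaussian processes has treated several frequencies jointly [4,5]. Beyond the Gaussian class, Peligrad and Wu [6] showed that the periodogram of a regular stationary ergodic sequence is asymptotically exponentially distributed at almost every frequency. None of these results tells us what an arbitrary process can do.

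There is also a deterministic side to the problem. At one prescribed length, a sequence of unimodular numbers can have an almost constant periodogram [7]. Erdélyi [8] proved that the initial segments of one infinite unimodular sequence cannot have periodograms converging uniformly to a constant. Katsoprinakis and Nestoridis [9] characterised the power series whose partial sums lie *exactly* on circles.

Here we determine all limiting spectra that are compatible with self-averaging. Throughout, $X(t)$, $t\ge0$, is a measurable process with

$$\overline{\Big(\int_0^T dt\,|X(t)|\Big)^4}<\infty\quad\text{for every }T.\tag{3}$$

It may be deterministic. It may also contain $\delta$-pulses, so that time series are covered; integrals include pulses at their endpoints. Fix $\beta>0$ and a set $E\subset(0,\infty)$ of positive Lebesgue measure. We say that $X$ *has the spectrum $\mu$ on $E$* if

$$\lim_{T\to\infty}T^{1-\beta}\mu(\omega,T)=\mu(\omega)\in(0,\infty)\quad\text{for almost every }\omega\in E.\tag{4}$$

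The usual PSD corresponds to $\beta=1$, and other values describe ageing spectra such as those of [3]. Nothing is assumed outside $E$. We write $\gamma_\infty(\omega)=\limsup_{T\to\infty}\gamma(\omega,T)$.

Our counterpart of the bound $\gamma\ge1$ involves the share of the mean spectrum that survives when the end of the record is faded out:

$$\theta(\omega)=\limsup_{T\to\infty}\frac{\overline{\big|\int_0^T dt\,\cos^2(\frac{\pi t}{2T})\,e^{i\omega t}X(t)\big|^2}}{N_\beta\,T\mu(\omega,T)},\qquad N_\beta=\int_0^1\cos^4\Big(\frac{\pi s}{2}\Big)\,d(s^\beta).\tag{5}$$

This quantity depends on second moments only.

**Theorem 1.** *There is an explicit constant $c_\beta>0$, with $c_1>1/50$, such that every real or complex process satisfying (3) and (4) obeys*

$$\gamma_\infty(\omega)\ge c_\beta\sqrt{\theta(\omega)}\quad\text{for almost every }\omega\in E.\tag{6}$$

*If in addition*

$$\overline{\Big(\int_t^{t+1}dt'\,|X(t')|\Big)^2}=o(t^\beta),\tag{7}$$

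*which holds when $\overline{|X(t)|^2}=o(t^\beta)$, then $\gamma_\infty\ge c_\beta$ almost everywhere on $E$.*

A self-averaging spectrum must therefore consist entirely of leakage from the abrupt end of the record. Our main result gives its possible shapes.

**Theorem 2.** *Let $\mu:E\to(0,\infty)$ be measurable and $\beta>0$. Among real processes satisfying (3), the following statements are equivalent.*

*(a) Some process with the spectrum $\mu$ on $E$ has $\gamma_\infty=0$ almost everywhere on $E$.*

*(b) For every $\varepsilon>0$, some process with the spectrum $\mu$ on $E$ has $\gamma_\infty\le\varepsilon$ almost everywhere on $E$.*

*(c) For some $A,B\ge0$ and $a>0$, one of the following two formulas holds almost everywhere on $E$:*

$$\mu(\omega)=\frac{A}{\omega^2}+B,\qquad\qquad \mu(\omega)=\frac{A}{\sin^2(a\omega)}+\frac{B}{\cos^2(a\omega)}.\tag{8}$$

For example, take a Lorentzian, or a power law $\omega^{-\alpha}$ with $\alpha\ne0,2$, on a band however narrow. There is an $\varepsilon>0$ such that every real process with this spectrum has $\gamma_\infty>\varepsilon$ on a part of the band of positive measure. Under natural restrictions the list (8) becomes shorter still.

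**Theorem 3.** *Let a real process satisfy (3) and (4), with $\gamma_\infty=0$ almost everywhere on $E$.*

*(i) If $X$ has no $\delta$-pulses, and either $\overline{X^2(t)}=O(t^\beta)$ or $X$ is deterministic, then $\mu(\omega)=A/\omega^2$ almost everywhere on $E$.*

*(ii) If $X(t)=\sum_kx_k\delta(t-k)$ is a time series, then the second formula in (8) holds almost everywhere on $E$, with $2a$ an integer.*

In particular, if the periodogram of *any* real locally integrable signal converges to a finite non-zero limit on a set of positive measure, that limit is $A/\omega^2$ almost everywhere on the set. It is well known that leakage can produce a misleading $1/\omega^2$ law [3,10]. To our knowledge the converse statements above are new.

Section 2 derives the inequality (6). Section 3 shows that intermediate time scales do not contribute to $Z_t$, and completes Theorem 1. Section 4 obtains (8) by identifying the forces that do no work on a family of harmonic oscillators. Section 5 realises all these spectra, proves Theorem 3 and examines the sharpness of Theorem 1. Section 6 contains our conclusions.

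## 2. The general noise-to-signal inequality

In this section and the next, $X$ may be complex. We write $\|Y\|_p=(\overline{|Y|^p})^{1/p}$ and use a star for complex conjugation. The letter $C$ denotes constants independent of $T$.

Only frequencies with $\gamma_\infty<\infty$ need be considered. At almost all of them, as $T\to\infty$,

$$T^{-\beta}\,\overline{|Z_T(\omega)|^2}\to\mu(\omega),\qquad \sup_{t\ge T}\big\|t^{-\beta}|Z_t(\omega)|^2-\mu(\omega)\big\|_2\to\mu(\omega)\gamma_\infty(\omega).\tag{9}$$

These functions are measurable, since by (3) the moments involved are continuous in $\omega$ and right-continuous in $t$. By the theorems of Egorov and Lusin, the frequencies in question form, up to a null set, a countable union of compact sets $K$ on which $\mu$ and $\gamma_\infty$ are continuous and the limits (9) are uniform. Call $\omega$ *regular* if it is a Lebesgue density point of one of these sets. Almost every frequency with $\gamma_\infty<\infty$ is regular. We fix a regular $\omega$ and its set $K$.

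We compare $\omega$ with frequencies at distance of order $1/T$, a classical device in the study of partial sums [11]. For $0\le s\le2$ put

$$x(s)=\frac{Te^{i\omega sT}X(sT)}{\sqrt{\mu(\omega)T^\beta}},\qquad z_s(u)=\int_0^sdr\,e^{iur}x(r)=\frac{Z_{sT}(\omega+u/T)}{\sqrt{\mu(\omega)T^\beta}},$$

$$y(s)=z_s(0),\qquad U_s(u)=|z_s(u)|^2-s^\beta .$$

Equations (3) and (9) give $\|Z_t(\omega)\|_4^2\le C(1+t)^\beta$. Hence $\|y(s)\|_4\le C$, and $\|U_s(0)\|_2\le\gamma_\infty s^\beta+o(1)$, both uniformly on $[0,2]$. Integration by parts gives

$$z_s(u)=e^{ius}y(s)-iu\int_0^sdr\,e^{iur}y(r),\qquad\text{so that}\qquad\|U_s(u)\|_2\le C(1+u^2).\tag{10}$$

For a smooth compactly supported function $\chi$, define $\hat\chi$ by $\chi(r)=\int du\,\hat\chi(u)e^{-iur}$, and set

$$[\chi]=\int du\,|\hat\chi(u)|,\qquad L_s(\chi)=\int du\,\hat\chi(u)\,e^{-ius}\,U_s(u).$$

We claim that, uniformly for $s$ in compact subsets of $(0,2]$,

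$$\|L_s(\chi)\|_2\le\gamma_\infty s^\beta[\chi]+o(1),\qquad \overline{L_s(\chi)}=o(1).\tag{11}$$

By (10) and the rapid decay of $\hat\chi$, the range $|u|>R$ contributes arbitrarily little when $R$ is large. For fixed $R$, the set of $|u|\le R$ with $\omega+u/T\notin K$ has measure tending to zero, so its contribution vanishes too. For the remaining $u$, uniformity and continuity on $K$ give $\|U_s(u)\|_2\le\gamma_\infty s^\beta+o(1)$ and $\overline{U_s(u)}=o(1)$. This proves (11).

The next identity recovers products of the signal linearly from the PSDs at different observation times. The idea behind it is Page's differentiation of the running spectrum [12]. Let $0<s_1<s_2\le2$, let $\psi$ be real and smooth with compact support in $(-\infty,s_1)$, and put

$$w_\psi=\int_0^2dr\,\psi(r)x(r)=-\int_0^2dr\,\psi'(r)y(r).\tag{12}$$

Then, for each trajectory,

$$\big(y(s_2)-y(s_1)\big)\,w_\psi^*=L_{s_2}(\psi)-L_{s_1}(\psi)-\int_{s_1}^{s_2}ds\,L_s(\psi').\tag{13}$$

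To check this, take $\chi=\psi$ or $\psi'$ and $s\ge s_1$. The term $s^\beta$ in $U_s$ contributes $s^\beta\chi(s)=0$, so

$$L_s(\chi)=\int_0^sdr\int_0^2dr'\,\chi(s-r+r')\,x(r)x^*(r').$$

We have extended the $r'$ integral from $[0,s]$ to $[0,2]$, since the integrand vanishes for $r'>s$. On the right of (13), the coefficient of $x(r)x^*(r')$ is therefore zero for $r\le s_1$ and for $r>s_2$. For $s_1<r\le s_2$ it equals

$$\psi(s_2-r+r')-\int_r^{s_2}ds\,\psi'(s-r+r')=\psi(r'),$$

as required.

Now take $s_1=1$ and $s_2=2$. The growth of $|y|$ keeps the first factor in (13) from being small. With $\Delta(s)=\big||y(s)|-s^{\beta/2}\big|$, the triangle inequality gives

$$(2^{\beta/2}-1)|w_\psi|\le|y(2)-y(1)|\,|w_\psi|+\big(\Delta(1)+\Delta(2)\big)|w_\psi|.\tag{14}$$

We have $\Delta(s)^2\le|U_s(0)|$ and $s^{\beta/2}\Delta(s)\le|U_s(0)|$. Also $|y(r)|\le1+\Delta(r)$ for $r\le1$. Thus, uniformly for $r\le1$ and $s=1,2$,

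$$\|y(r)\Delta(s)\|_2\le\|\Delta(s)\|_2+\|\Delta(r)\|_4\|\Delta(s)\|_4\le2\gamma_\infty s^{\beta/2}+o(1).$$

Taking norms in (14) and using (11)–(13), we arrive at

$$\limsup_{T\to\infty}\|w_\psi\|_2\le C_\psi\,\gamma_\infty(\omega),\tag{15}$$

where

$$C_\psi=\frac{(1+2^\beta)[\psi]+[\psi']\int_1^2s^\beta ds+2(1+2^{\beta/2})\int_0^1|\psi'|\,ds}{2^{\beta/2}-1}.$$

This holds at every regular frequency, for all such $\psi$ simultaneously.

The Cauchy–Schwarz inequality with weight $b^2+u^2$, optimised over $b$, gives the Carlson–Beurling bound $[\chi]^2\le\|\chi\|_{L^2}\|\chi'\|_{L^2}$. Hence $C_\psi$ is continuous in the norm of the Sobolev space $H^2(\mathbb R)$. By (12), so is the left side of (15).

Let $\psi_0(s)=\cos^2(\pi s/2)$ for $|s|\le1$, and $\psi_0=0$ elsewhere. Translating it slightly to the left and mollifying shows that (15) holds for $\psi_0$. Since $\limsup\|w_{\psi_0}\|_2^2=N_\beta\theta$, we obtain (6) with

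$$c_\beta=\sqrt{N_\beta}/C_{\psi_0}.$$

Finally, $[\psi_0]\le1.167$, $[\psi_0']\le2.785$ and $N_1=3/8$. Therefore $c_1\ge(\sqrt2-1)\sqrt{3/8}/12.51>1/50$.

## 3. The intermediate time scales

The inequality (15) controls the variation of $Z_t(\omega)$ over times comparable to $T$. We now show that, at almost every frequency, any remaining variation takes place over times of order one.

Introduce the moving average

$$M_\ell(t)=\frac1\ell\int_t^{t+\ell}dt'\,Z_{t'}(\omega)$$

and, for a compact set $K$, the Marcinkiewicz integral [13]

$$J_\omega(\delta)=\int_{|\zeta-\omega|<\delta}d\zeta\,\frac{\operatorname{dist}(\zeta,K)}{(\zeta-\omega)^2}.$$

Since $\int_Kd\omega\,(\zeta-\omega)^{-2}\le2/\operatorname{dist}(\zeta,K)$, the function $J_\omega(1)$ is integrable over $K$. Consequently $J_\omega(\delta)\to0$ as $\delta\to0$, for almost every $\omega\in K$.

**Lemma.** *Suppose that*

$$\overline{|Z_t(\omega')|^2}\le C_0T^\beta\quad\text{for all }\omega'\in K\text{ and }0\le t\le2T.\tag{16}$$

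*Then, for $\omega\in K$ and $0<\ell\le hT\le T$, with an absolute constant $C$,*

$$\frac1{T^{1+\beta}}\int_0^Tdt\,\overline{|M_\ell(t)-M_{hT}(t)|^2}\le C\,C_0\Big(\sqrt h+\frac1\ell+J_\omega\big(2/\sqrt\ell\big)\Big).\tag{17}$$

*Proof.* Put

$$\widetilde X(\xi)=\int_0^{2T}dt\,e^{i\xi t-t/T}X(t),\qquad \nu(d\xi)=\frac{\overline{|\widetilde X(\xi)|^2}}{2\pi C_0T^{1+\beta}}\,d\xi.$$

Let $G(t)=e^{-t/T}Z_{\min(t,2T)}(\omega')$ for $t\ge0$, and $G(t)=0$ otherwise. Then $\int dt\,e^{i\eta t}G(t)=\widetilde X(\omega'+\eta)/\lambda$, where $\lambda=1/T-i\eta$. Plancherel's theorem and (16) give

$$\int\frac{\nu(d\xi)}{(\xi-\omega')^2+T^{-2}}\le1\quad\text{for every }\omega'\in K.\tag{18}$$

Take $\omega'=\omega$ and $\eta=\xi-\omega$. For $0\le t\le T$ we have $e^{-t/T}M_\ell(t)=\ell^{-1}\int_0^\ell dv\,e^{v/T}G(t+v)$. This operation multiplies the Fourier transform of $G$ by $m_\ell=(e^{\ell\lambda}-1)/(\ell\lambda)$. The left side of (17) is thus at most

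$$e^2C_0\int\frac{|m_\ell-m_{hT}|^2}{|\lambda|^2}\,\nu(d\xi),\qquad\text{where}\quad|m_\ell-m_{hT}|\le C\min\Big\{hT|\lambda|,\,1,\,\frac1{\ell|\lambda|}\Big\}.$$

Let $R=h^{-1/2}$ and $\delta=\ell^{-1/2}$. By (18), the ranges $|\eta|\le R/T$ and $|\eta|\ge\delta$ contribute at most $Ch$ and $C/\ell$ to the integral.

For the middle range, put $\rho(\zeta)=\operatorname{dist}(\zeta,K)+1/T$. Applying (18) at a point of $K$ nearest to $\zeta$ gives

$$\nu\big(\{\xi:|\xi-\zeta|\le\rho(\zeta)\}\big)\le5\rho(\zeta)^2.$$

If $R/T<|\xi-\omega|<\delta$, then $\rho(\xi)\le2|\xi-\omega|$. Every $\zeta$ with $|\zeta-\xi|\le\rho(\xi)/4$ therefore satisfies

$$\frac12\le\frac{|\zeta-\omega|}{|\xi-\omega|}\le\frac32,\qquad\frac34\le\frac{\rho(\zeta)}{\rho(\xi)}\le\frac54,\qquad|\xi-\zeta|\le\rho(\zeta).$$

Averaging over these $\zeta$ and exchanging the integrals, we find

$$\int_{R/T<|\xi-\omega|<\delta}\frac{\nu(d\xi)}{(\xi-\omega)^2}\le C\int_{R/(2T)<|\zeta-\omega|<2\delta}\frac{\rho(\zeta)\,d\zeta}{(\zeta-\omega)^2}\le C\Big(J_\omega(2\delta)+\frac4R\Big).$$

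The three contributions add up to (17). ∎

If $\mu$ is continuous on $K$ and (4) is uniform there, then (16) holds for all large $T$ with $C_0=2^{\beta+1}\max_K\mu$. Bounded values of $t$ are covered by (3).

We can now finish Theorem 1. Assume (7), and let $\omega$ be regular with $J_\omega(1)<\infty$. It suffices to show that $\theta(\omega)=1$.

For fixed $\ell$, condition (7) gives $\overline{|M_\ell(t)-Z_t(\omega)|^2}=o(t^\beta)$. Put $y_h(r)=h^{-1}\int_r^{r+h}ds\,y(s)$. Letting $T\to\infty$ and then $\ell\to\infty$ in (17), we get

$$\limsup_{T\to\infty}\int_0^1dr\,\overline{|y_h(r)-y(r)|^2}\le C\sqrt h.\tag{19}$$

The kernels $\Gamma_T(s,r)=\overline{y(s)y^*(r)}$ are uniformly bounded. Any sequence $T\to\infty$ has a subsequence along which $\Gamma_T(2,\cdot)$ converges weakly in $L^2(0,2)$, say to $\varphi$.

Every real $f\in C_c^\infty(0,s)$ equals $-\psi'$ on $[0,\infty)$ for some $\psi$ allowed in (13) with $s_1=s<s_2=2$. Averaging (13) and using (11) shows that $\Gamma_T(s,\cdot)\to\varphi$ weakly on $(0,s)$. By dominated convergence, $\Gamma_T(s,r)\to\varphi(r)$ weakly on the triangle $r<s$.

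In particular, $\overline{y_h(r)y^*(r)}\to\varphi(r)$ weakly on $(0,1)$, for each $h\le1$. Since $\overline{|y(r)|^2}\to r^\beta$, eq. (19) with $h\to0$ forces $\varphi(r)=r^\beta$ there. The limit does not depend on the subsequence, so

$$\overline{|w_{\psi_0}|^2}\to\int_0^1\!\!\int_0^1ds\,dr\,\psi_0'(s)\psi_0'(r)\min(r,s)^\beta=N_\beta.$$

Thus $\theta(\omega)=1$, and Theorem 1 is proved.

## 4. The self-averaging spectra

In Theorem 2, (a) plainly implies (b). Here we prove that (b) implies (c).

Let $X_n$ be real processes with the spectrum $\mu$ on $E$ and with $\gamma_\infty\le\varepsilon_n\to0$. After discarding a null set, these properties hold at every point of $E$.

### 4.1. Selection of a short piece of trajectory

By the theorems of Egorov and Lusin, there is a compact $K\subset E$ of positive measure on which $\mu$ is continuous and on which (4) is uniform for each $n$. The constant $C_0$ in (16) is then independent of $n$. Choose $\omega_0\in K$ that is regular for every $X_n$ and has $J_{\omega_0}(1)<\infty$. The quantities $y$ and $M_\ell$ below refer to $\omega_0$.

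Choose also $\omega_1,\omega_2,\ldots\in E$ such that the points $(\omega_j,\mu_j)$, where $\mu_j=\mu(\omega_j)$, are dense in the graph of $\mu$.

By (12) and (15), for every real $f\in C_c^\infty(0,1)$,

$$\lim_{n\to\infty}\limsup_{T\to\infty}\Big\|\int_0^1ds\,f(s)y(s)\Big\|_2=0.$$

For each $n$ we also have $\limsup_T\int_0^1ds\,\overline{|y(s)|^2}\le1$. Approximation by finitely many smooth functions therefore extends this statement to the supremum over any compact set of real $f\in L^2(0,1)$. For fixed $h\le1/4$, the functions $h^{-1}\mathbf 1_{[r,r+h]}$ with $0\le r\le3/4$ form such a set. Hence

$$\lim_{n\to\infty}\limsup_{T\to\infty}\frac1{T^{1+\beta}}\int_0^{3T/4}dt\,\overline{|M_{hT}(t)|^2}=0.$$

We combine this with (17), taking $h$ small and $\ell$ large. This yields a *fixed* $\ell$ such that, for all large $n$ and all $T$ beyond a threshold depending on $n$,

$$\frac1{T^{1+\beta}}\int_0^{3T/4}dt\,\overline{|M_\ell(t)|^2}\le\frac{\mu_0}{4^{\beta+3}}.\tag{20}$$

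Let $I=[0,2\ell]$. Take $T_n\ge\max(n,4\ell)$ beyond this threshold, and let $\tau$ be uniform on $[T_n/4,T_n/2]$ and independent of $X_n$. Define

$$Q_n=\tau^{-\beta}\big(|M_\ell(\tau)|^2+|M_\ell(\tau+\ell)|^2\big),\qquad D_n=\sum_{j=0}^n\frac{2^{-j}}{\mu_j}\int_Idt\,\big|\tau^{-\beta}|Z_{\tau+t}(\omega_j)|^2-\mu_j\big|.$$

Equation (20) gives $\overline{Q_n}\le\mu_0/8$. By (9) we can take $T_n$ so large that $\overline{D_n}\le4\ell(\varepsilon_n+1/n)$. Markov's inequality shows that each of the events

$$Q_n\le\mu_0/2,\qquad D_n\le16\ell(\varepsilon_n+1/n)\tag{21}$$

has probability at least $3/4$. For each large $n$ we select a trajectory and a value of $\tau$ for which both occur. The rest of the argument is deterministic.

### 4.2. The driven oscillators

Define real functions on $I$ by

$$v_j^{(n)}(t)-i\omega_jq_j^{(n)}(t)=\tau^{-\beta/2}e^{-i\omega_j(\tau+t)}Z_{\tau+t}(\omega_j).$$

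Since $X_n$ is real, they satisfy, in the sense of distributions,

$$\dot q_j^{(n)}=v_j^{(n)},\qquad\dot v_j^{(n)}+\omega_j^2q_j^{(n)}=\tau^{-\beta/2}X_n(\tau+t).\tag{22}$$

These are harmonic oscillators driven by one common force. By (21) their energies become constant:

$$\big(v_j^{(n)}\big)^2+\omega_j^2\big(q_j^{(n)}\big)^2\to\mu_j\quad\text{in }L^1(I).\tag{23}$$

We have no pointwise bound on the force, but it cancels from the equation for $d_j^{(n)}=v_j^{(n)}-v_0^{(n)}$. For each $j$, eqs. (22) and (23) thus bound $q_j^{(n)}$ in $H^1(I)$ and $d_j^{(n)}$ in $H^2(I)$.

Along a diagonal subsequence, $q_j^{(n)}\to q_j$ uniformly and weakly in $H^1(I)$, while $d_j^{(n)}\to d_j$ in $C^1(I)$. Moreover,

$$\dot d_j=\omega_0^2q_0-\omega_j^2q_j,\qquad\big(v_j^{(n)}\big)^2\to P_j:=\mu_j-\omega_j^2q_j^2\quad\text{in }L^1(I).\tag{24}$$

Each $P_j$ is non-negative and belongs to $H^1(I)$.

Call the limiting motion *free* on an interval if $\ddot q_j+\omega_j^2q_j=0$ and $\dot q_j^2+\omega_j^2q_j^2=\mu_j$ there, for all $j$. Then

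$$\text{the motion is free neither on }(0,\ell)\text{ nor on }(\ell,2\ell).\tag{25}$$

Otherwise $e^{i\omega_0t}(\dot q_0-i\omega_0q_0)$ would be a constant of modulus $\sqrt{\mu_0}$ on one of these intervals. Weak convergence would give $\liminf Q_n\ge\mu_0$, contrary to (21).

### 4.3. Forces that do no work

Consider the closed set

$$F=\{t\in I:\ d_j(t)=0\text{ for all }j\}.$$

We claim that the motion is free outside $F$. Near a point where $d_k\ne0$, we have for large $n$

$$v_0^{(n)}=\frac{(v_k^{(n)})^2-(v_0^{(n)})^2-(d_k^{(n)})^2}{2d_k^{(n)}}.$$

This converges locally in $L^1$ to the $H^1$ function $v_0=(P_k-P_0-d_k^2)/(2d_k)$. All the velocities then converge locally in $L^1$ to $v_j=v_0+d_j=\dot q_j$, and $v_j^2+\omega_j^2q_j^2=\mu_j$.

By (24), the locally square-integrable function $g=\dot v_j+\omega_j^2q_j$ does not depend on $j$. Differentiating the energies gives $gv_j=0$ for every $j$. Hence $gd_k=0$, so $g=0$, which proves the claim.

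By (25), $F$ contains at least two points. There are two cases.

*The set $F$ is infinite.* Let $t_*\in F$ be an accumulation point. Each $d_j$ is $C^1$ and vanishes on $F$, so $\dot d_j(t_*)=0$. By (24), $\omega_j^2q_j(t_*)$ is independent of $j$. Call its square $A$.

The inequality $\big||v_j^{(n)}|-|v_0^{(n)}|\big|\le|d_j^{(n)}|$ passes to the limit as $|\sqrt{P_j}-\sqrt{P_0}|\le|d_j|$. This holds almost everywhere, and hence everywhere by continuity. So $P_j(t_*)$ is also independent of $j$. Call it $B$. The definition of $P_j$ now reads

$$\mu_j=\frac A{\omega_j^2}+B.\tag{26}$$

*The set $F$ is finite.* Write two consecutive points of $F$ as $t_*-a$ and $t_*+a$. The motion between them is free, so

$$v_j(t)=b_j\cos\omega_j(t-t_*)+c_j\sin\omega_j(t-t_*),\qquad\mu_j=b_j^2+c_j^2.$$

Since $d_j$ vanishes at both ends, the two limiting velocities $b_j\cos(a\omega_j)\pm c_j\sin(a\omega_j)$ do not depend on $j$. Neither do $A=c_j^2\sin^2(a\omega_j)$ and $B=b_j^2\cos^2(a\omega_j)$. Therefore

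$$\mu_j\sin^2(a\omega_j)\cos^2(a\omega_j)=A\cos^2(a\omega_j)+B\sin^2(a\omega_j).\tag{27}$$

The points $(\omega_j,\mu_j)$ are dense in the graph of $\mu$, so (26) or (27) extends to all of $E$. This proves (c).

## 5. Limiting cases and examples

### 5.1. Realisation of the spectra

We show that (c) implies (a). For the second family in (8), let $t_k=2ak$ and

$$X(t)=2\sum_{k\ge1}\big(\sqrt A+(-1)^k\sqrt B\big)\,t_k^{\beta/2}\,\delta(t-t_k).$$

For $|\zeta|=1$ and $\zeta\ne1$, summation by parts gives

$$\sum_{k\le N}k^{\beta/2}\zeta^k=\frac{N^{\beta/2}\zeta^N}{1-\zeta^{-1}}+O(1+N^{\beta/2-1}).$$

We use this with $\zeta=\pm e^{2ia\omega}$. If $\sin(2a\omega)\ne0$ and $t_N\le T<t_{N+1}$, then

$$T^{-\beta/2}Z_T(\omega)=e^{i\omega(t_N+a)}\Big(\frac{\sqrt A}{i\sin(a\omega)}+\frac{(-1)^N\sqrt B}{\cos(a\omega)}\Big)+o(1).$$

For the first family, let $\sigma(t)=(-1)^{\lfloor e^t\rfloor}$ and

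$$X(t)=\sqrt A\,t^{\beta/2}+\sqrt B\,\frac{d}{dt}\big[t^{\beta/2}\sigma(t)\big].$$

The function $\sigma$ has a primitive that is $O(e^{-t})$. Integrating by parts, we find

$$T^{-\beta/2}Z_T(\omega)=e^{i\omega T}\Big(\frac{\sqrt A}{i\omega}+\sqrt B\,\sigma(T)\Big)+o(1).$$

In each bracket one term is real and the other imaginary, so the squared modulus converges to (8). Both signals are deterministic and have $\gamma_\infty=0$. A random overall sign makes them centered. This completes Theorem 2.

The $\delta$-pulses are not essential. Let the $k$-th pulse have weight $p_k$. Spread the pulses uniformly over disjoint intervals of lengths $\ell_k$, with $\sum_k(1+|p_k|)\ell_k<\infty$, and delay the signal by a time uniform on $[0,1]$. Outside the pulses, spreading changes $Z_T$ by $O(1)$. Inside them $Z_T=O(T^{\beta/2})$, and the probability that $T$ lies in a pulse tends to zero. The spectrum and the property $\gamma_\infty=0$ are unchanged.

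### 5.2. Restricted classes of signals

To prove Theorem 3, we run Section 4 with $X_n=X$.

For (i), we first show that the functions $v_0^{(n)}$ can be taken equicontinuous.

If $\overline{X^2(t)}=O(t^\beta)$, we add to (21) the event $\tau^{-\beta}\int_Idt\,X^2(\tau+t)\le C$. For large $C$ it has probability at least $3/4$, so the three events intersect. Then (22) bounds $v_0^{(n)}$ in $H^1(I)$.

If $X$ is deterministic, the convergence (23) is uniform, and so $|v_0^{(n)}|$ converges uniformly. The oscillation of a continuous real function on an interval is at most twice that of its modulus. This again gives equicontinuity.

In both cases, along a subsequence, the velocities converge uniformly to continuous functions $v_j$ with $v_j^2=P_j$. Let $F_0\subset F$ be the set of their common zeros. Near a point where $v_k\ne0$, the function $v_k=\pm\sqrt{P_k}$ belongs to $H^1$. The relation $gv_k=0$ then shows that the motion is free there.

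If $F_0$ were finite, continuity of positions and velocities would make the motion free on all of $I$, contrary to (25). So $F_0$ has an accumulation point. At this point (26) holds with $B=0$, which proves (i).

For (ii), pass to a subsequence along which the fractional part of $\tau$ converges. The oscillators are undriven between sampling times. The limiting motion is therefore free outside a finite set of points with integer spacings.

At each such point all the velocities jump by the same amount $p$, because the $d_j$ are continuous. Since $v_j^2=P_j$ is continuous, $p\ne0$ forces $v_j$ to jump from $-p/2$ to $p/2$, for every $j$. By (25) there are at least two non-zero jumps. The calculation leading to (27) applies between two consecutive ones, and their distance $2a$ is an integer. This proves (ii).

Theorem 1 also strengthens the result of [8]. If $x_k$ is any complex sequence with $x_k=o(\sqrt k)$, then $n^{-1}|\sum_{k\le n}x_ke^{ik\omega}|^2$ cannot converge to a finite non-zero limit on a set of positive measure. The example $x_k=\sqrt k$ shows that $o$ cannot be replaced by $O$.

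### 5.3. Sharpness of the inequality

In the following examples $\beta=1$.

*The square root in (6) is optimal.* Let $X$ be a standard Brownian motion $W$ with probability $p$, and $\pm\sqrt{2t}$ otherwise. Both alternatives have the spectrum $2/\omega^2$. Brownian motion has $\gamma^2\to5/4$ [2]. Its tapered transform is

$$\int_0^TdW(t)\,\Big[\frac{i}{\omega}\psi_0(t/T)e^{i\omega t}+O(1/T)\Big],$$

so that $\theta=1/2$. The other alternative has $\gamma_\infty=\theta=0$. The mixture thus has $\theta=p/2$ and $\gamma_\infty=\sqrt{5\theta/2}$, for arbitrarily small $p$.

*The Gaussian constant $1$ fails even under (7).* Take $\xi$ uniform on $[0,1]$, independent symmetric signs $\epsilon_k$, and

$$X(t)=\sum_{k\ge0}\epsilon_k\sqrt{t_k\ln5}\;\delta(t-t_k),\qquad t_k=5^{k+\xi}.$$

The pulse times have density $1/(t\ln5)$ for $t\ge1$. Hence (7) holds and $\overline{|Z_T|^2}=T-1$. Put $a_k=\sqrt{t_k\ln5}\,e^{i\omega t_k}$. The average of $|Z_T|^4$ over the signs is

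$$2\Big(\sum|a_k|^2\Big)^2+\Big|\sum a_k^2\Big|^2-2\sum|a_k|^4,$$

with sums over $t_k\le T$.

The last pulse occurs at $t_*=5^{-\xi'}T$, where $\xi'$ is uniform on $[0,1]$. By the Riemann–Lebesgue lemma and the geometric decay of the earlier pulses, the off-diagonal part of the middle term has mean $o(T^2)$. Summing the geometric series and using $\overline{t_*^2}=12T^2/(25\ln5)$, we get

$$\overline{|Z_T|^4}=(\ln5)^2\Big(\frac{25}8-\frac{25}{24}\Big)\overline{t_*^2}+o(T^2)=T^2\ln5+o(T^2).$$

Thus $\gamma\to\sqrt{\ln5-1}\approx0.78$ at every $\omega>0$.

*Exceptional frequencies must be allowed.* The deterministic signal $(1+t)^{-1/2}\sum_{j=1}^m\sqrt{\mu_j}\cos(\omega_jt)$ satisfies (7). It has $S(\omega_j,T)\to\mu_j$ for any distinct positive $\omega_j$ and any prescribed $\mu_j>0$.

## 6. Conclusions

For real processes with finite fourth moments and a limiting or power-law ageing spectrum, we have found exactly which spectra can be self-averaging on a set of frequencies of positive measure. They are the two families (8), and only $A/\omega^2$ remains for a fixed locally integrable signal. In every self-averaging case the tapered share $\theta$ vanishes almost everywhere on that set. A PSD of this kind is therefore produced by the end of the record and disappears when that end is faded out.

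Unlike the Gaussian inequality of [1], our bounds are asymptotic in $T$ and hold at almost every frequency. Their constant is not optimised: for $\beta=1$, the best universal lower bound on $\gamma_\infty$ under (7) lies between $1/50$ and $\sqrt{\ln5-1}$. We leave open its exact value, and the analogue of (8) for a PSD summed over several components of a trajectory.
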